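# The Sharp Monte Carlo Sample Size of the Stochastic Control Method for Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu's stochastic control method minimizes a function by simulating the optimal state of a control problem with regularization parameter $\varepsilon$. At each time step, the optimal drift is replaced by a weighted average of $S$ Gaussian samples. We determine how large $S$ must be as $\varepsilon\to0$, for possibly non-convex and non-differentiable objectives that behave like a power of a norm near a unique minimizer. There is a sharp threshold at $S=(\ln\frac1\varepsilon)^{1/\gamma+o(1)}$. Above it, the output has the same limit law as the exact optimal state. Below it, the error stalls at $\exp(-S^{\gamma+o(1)})$. The exponent $\gamma$ is the value of a deterministic control problem and depends only on the norm. We prove that $\ln4<\gamma\le2$ in every dimension, that $\gamma=2$ only for isotropic minima, and that $\ln 4$ cannot be improved even for quadratic objectives. For isotropic minima we also find the limit law in the critical window, with its exact constant.

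## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}G(x),$$
where only values of $G$ are available. Qiu [16] approximates it by a regularized stochastic control problem. For Hölder objectives, the optimal value of that problem is shown to be within $O(\varepsilon\ln\frac1\varepsilon)$ of $\min G$.

This estimate concerns the exact optimal control. The algorithm of [16] uses an importance sampling estimate of the control, and its Euclidean experiments include runs with $\varepsilon=10^{-300}$ and at most $1000$ samples. At such values essentially all the weight falls on one sample. We therefore ask: *how many samples are needed for the output to be as accurate as the exact optimal state?*

### 1.1 The method with finitely many samples

#### 1.1.1 The regularized problem and its Monte Carlo scheme

Fix $x_0\in\mathbb R^d$ and a Wiener process $W$. The control problem of [16] is to minimize
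$$\mathbb E\Big[G(X_1)+\frac\varepsilon2\int_0^1|\theta_t|^2dt\Big],\qquad X_t=x_0+\int_0^t\theta_s\,ds+W_t .$$
Its optimal state $X^*$ is a Doob transform of Brownian motion, and $X_1^*$ has density proportional to $\exp(-G(x)/\varepsilon-|x-x_0|^2/2)$.

Take a grid $0=t_0<\dots<t_M=1$ and put $\tau_k=1-t_k$. One trajectory of the scheme starts at $x_0$ and satisfies, for $t\in[t_k,t_{k+1}]$,
$$X_t=X_{t_k}+\frac{t-t_k}{\sqrt{\tau_k}}\,b_k+W_t-W_{t_k},\qquad
b_k=\frac{\sum_{j=1}^SZ^k_j\,e^{-G(X_{t_k}+\sqrt{\tau_k}Z^k_j)/\varepsilon}}{\sum_{j=1}^Se^{-G(X_{t_k}+\sqrt{\tau_k}Z^k_j)/\varepsilon}}.\tag{1.1}$$
Each *cloud* $\mathcal Z^k=(Z^k_1,\dots,Z^k_S)$ consists of $S\ge2$ independent standard Gaussian vectors, and the clouds are independent of $W$. They are either *fresh* (independent for different $k$) or *frozen* (all equal, as in [16, Algorithm 1]).

**Assumption 1.1.** The function $G$ is continuous, and there are $\xi\in\mathbb R^d$, $p>0$ and a norm $\|\cdot\|$ such that
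$$\lim_{x\to\xi}\frac{G(x)-G(\xi)}{\|x-\xi\|^p}=1,\qquad \inf_{|x-\xi|\ge r}G(x)>G(\xi)\quad\text{for all }r>0 .$$

Here $|\cdot|$ is the Euclidean norm. Put $\sigma=\varepsilon^{1/p}$. By dominated convergence, $(X^*_1-\xi)/\sigma$ converges in law to the probability measure $\pi(dz)\propto e^{-\|z\|^p}dz$.

Throughout, $G$ and $d$ are fixed, while $S$ and the grid depend on $\varepsilon$.

**Assumption 1.2.** As $\varepsilon\to0$,
$$h:=\max_k\frac{t_{k+1}-t_k}{\tau_k+\sigma^2}\to0,\qquad \frac{\ln S}{\ln\ln(1/\varepsilon)}\to a\in(0,\infty).$$

For a uniform grid, the first condition says that one Brownian increment is small compared with the target accuracy $\sigma$.

#### 1.1.2 Main result on the sample size as $\varepsilon\to0$

Define
$$\Pi(y)=\operatorname*{arg\,min}_{|z-y|\le1}\|z\|,\qquad F(y)=\Pi(y)-\frac y2,$$
and
$$\gamma=\inf\Big\{\int_0^T|\dot\phi_t-F(\phi_t)|^2dt:\ T>0,\ \phi_0=0,\ |\phi_T|\ge3\Big\},\tag{1.2}$$
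where $\phi$ is absolutely continuous. Lemma 2.1 shows that $\Pi$ is well defined.

**Theorem 1.1.** *Let Assumptions 1.1 and 1.2 hold, with fresh or frozen clouds.*

1. *If $a>1/\gamma$, then $(X_1-\xi)/\sigma$ converges in law to $\pi$. In particular, $G(X_1)-G(\xi)$ is of order $\varepsilon$ in probability.*
2. *If $a<1/\gamma$, then*
$$\frac1{\ln S}\,\ln\ln\frac1{G(X_1)-G(\xi)}\to\gamma\quad\text{in probability}.$$
*In particular, $\mathbb P(G(X_1)-G(\xi)\le\varepsilon^c)\to0$ for every $c>0$.*

The mechanism is as follows. A cloud fills a ball of radius about $\sqrt{2\ln S}$. While the candidate points cover $\xi$, the scheme moves like a Brownian bridge to $\xi$. When they do not, it can only aim at the best point of the ball, which is described by $\Pi$. The trajectory must pass through about $\ln\frac1\varepsilon$ spatial scales, and at each scale it loses $\xi$ permanently with probability about $S^{-\gamma}$.

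### 1.2 The exponent and the critical window

#### 1.2.1 Main result on the range of $\gamma$

**Theorem 1.2.** *For every $d$ and every norm on $\mathbb R^d$,*
$$\ln4<\gamma\le2 ,$$
*and $\gamma=2$ if and only if $\|\cdot\|$ is a multiple of $|\cdot|$. Moreover, $\gamma\to\ln4$ as $d\to\infty$, both for $\|y\|^2=\sum_{i=1}^d2^iy_i^2$ and for $\|y\|=\sum_{i=1}^d|y_i|$.*

Thus $S=\lceil(\ln\frac1\varepsilon)^{1/\ln4}\rceil$ samples suffice for every objective satisfying Assumption 1.1. No exponent smaller than $1/\ln 4=0.7213\ldots$ suffices for all positive definite quadratic forms.

#### 1.2.2 Main result on the critical window

Let $\gamma_{\mathrm E}$ be Euler's constant, and put
$$\lambda_S=\frac{2^{2d-1}\sqrt\pi\,e^{-2\gamma_{\mathrm E}}}{\Gamma(d/2)}\cdot\frac{(\ln S)^{(d+1)/2}}{S^2}.$$

**Theorem 1.3.** *Let Assumption 1.1 hold with $G(x)-G(\xi)=c|x-\xi|^p+O(|x-\xi|^{p+\beta})$ near $\xi$, for some $c,\beta>0$. Suppose that the clouds are fresh, that $h\le S^{-6}$, and that $\frac2p\lambda_S\ln\frac1\varepsilon\to\vartheta\in(0,\infty)$. Then the law of $(X_1-\xi)/\sigma$ converges vaguely to $e^{-\vartheta}\pi(dz)$, and*
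$$2\lambda_S\ln\frac1{|X_1-\xi|}\ \Longrightarrow\ \min\{\mathcal E,\vartheta\},$$
*where $\mathcal E$ is exponential with mean one.*

### 1.3 Literature, contributions, and organization of the paper

**Literature.** The process $X^*$ is Föllmer's process [8], and (1.1) is a form of the Schrödinger–Föllmer sampler [12]. The closest finite-sample result for optimization is due to Dai, Jiao, Kang, Lu and Yang [4, Theorem 3.5]. They treat a version whose noise variance equals the temperature. Their Monte Carlo error is $S^{-1/2}$ times a constant that is exponential in the inverse temperature. Wang and Zhang [17] and Cheung and Qiu [3] bound sampling errors of related schemes at fixed temperature. Li, Li, Tadmor and Trélat [14] analyze the low-temperature limit of the exact drift.

At time zero, the relative entropy criterion of Chatterjee and Diaconis [2] for importance sampling corresponds to about $\varepsilon^{-d/p}$ samples. Naldi, Labarrière, Molinari and Villa [15] observe that the same weighted average degenerates to random search at low temperature, and they work at fixed temperature for that reason.

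Several ingredients below are known:

- Selection of the best sample, and the scale $\sqrt{2\ln S}$, are classical for evolution strategies [1].
- Normalized Gaussian clouds converge to a ball [10].
- The map $\Pi$ is a trust-region, or ball-proximal, step [11].
- Formula (1.2) and the exit time argument follow Freidlin and Wentzell [9].
- Theorem 1.3 is an exit law of the type found by Kramers [13] and Day [5].

**Contribution.** We show that a sublogarithmic number of samples suffices, and we prove the matching necessary condition. We are not aware of an earlier sharp threshold in $\varepsilon$ for this scheme. We also determine the best and worst exponents over all norms. A monotonicity property of the ball-proximal flow (Lemma 2.2) excludes secondary traps, which is what makes the two bounds on the exit time agree.

**Organization of the paper.** Section 2 studies (1.2) and proves Theorem 1.2. Section 3 proves Theorem 1.1 and gives examples, and Section 4 concludes. The proof of Theorem 1.3 is in Appendix A.

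## 2 The limiting control problem

### 2.1 The ball-proximal flow

Let $K=\{z:\|z\|\le1\}$.

**Lemma 2.1.** *The map $\Pi$ is single-valued and Lipschitz, and it vanishes on $\{|y|\le1\}$. For $|y|>1$, we have $P=\Pi(y)$ if and only if $n=y-P$ satisfies*
$$|n|=1,\qquad \langle n,z-P\rangle\le0\quad\text{whenever }\|z\|\le\|P\|.\tag{2.1}$$

*Proof.* The case $|y|\le1$ is clear. Let $|y|>1$ and let $P$ be a minimizer. No $z\in\|P\|K$ satisfies $|z-y|<1$, since $(1-\eta)z$ would then improve on $P$ for small $\eta$. Hence $P$ is the Euclidean projection of $y$ onto $\|P\|K$, at distance one, which is (2.1). Conversely, (2.1) gives $|y-z|^2\ge1+|z-P|^2$ on $\|P\|K$, so $P$ is the unique minimizer.

Thus $\Pi(y)$ is the projection of $y$ onto $c(y)K$, where $c(y)=\min_{|z|\le1}\|y+z\|$ is Lipschitz. Projection onto a fixed convex set is $1$-Lipschitz, so it remains to vary $c$. Let $cq$ and $c'q'$ be the projections of one point onto $cK$ and $c'K$, with $c>c'>0$. Adding their variational inequalities gives $\langle cq-c'q',q-q'\rangle\le0$. Hence $c|q-q'|\le(c-c')|q'|$, and
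$$|cq-c'q'|\le2(c-c')\max_{z\in K}|z|.$$
This bound is trivial for $c'=0$. ∎

For $r=|y|\ge1$, set $\delta(y)=\langle\Pi(y),y-\Pi(y)\rangle$. Let $\kappa$ be the ratio of the largest to the smallest value of $\|\cdot\|$ on the Euclidean unit sphere. Then
$$\Big\langle F(y),\frac yr\Big\rangle=\frac r2-\frac{1+\delta(y)}r,\qquad \frac{r-1}\kappa\le\delta(y)\le r-1 .\tag{2.2}$$
Indeed, $1+\delta=\langle n,y\rangle\le r$, with equality exactly when $n=y/r$. Taking $z=\|P\|n/\|n\|$ in (2.1) gives $\delta\ge\|P\|/\|n\|\ge(r-1)/\kappa$.

An *input* is a continuous path $g:[0,T]\to\mathbb R^d$ with $g_0=0$. Its *energy* is $J(g)=\int_0^T|\dot g|^2dt$, or $+\infty$ if $g$ is not absolutely continuous. Let $\Phi(y,g)$ be the solution of
$$\phi_t=y+\int_0^tF(\phi_v)\,dv+g_t.$$
For fixed $T$, Gronwall's lemma shows that $\Phi$ is Lipschitz in $(y,g)$ for the uniform norm.

Let $V(y)$ be the infimal energy needed to steer $0$ to $y$, so that $\gamma=\inf_{|y|\ge3}V(y)$. Motion along a segment at unit speed joins points $y,y'$ of a bounded set with energy $O(|y-y'|)$. Hence $V$ is continuous. Since $F(y)=-y/2$ on the unit ball, the path $e^{t/2}y$, $t\le0$, shows that $V(y)\le|y|^2$ there.

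**Lemma 2.2.** *For every $y$, either the orbit of $\dot\phi=F(\phi)$ from $y$ tends to $0$, or $y$ can be steered to $\{|z|>4\}$ with arbitrarily small energy.*

*Proof.* Along any orbit outside the closed unit ball, write
$$\phi=n+cq,\qquad c=\|\Pi(\phi)\|,\qquad q=\Pi(\phi)/c.$$
These functions are locally Lipschitz in time. By (2.1), $\chi:=\langle n,q\rangle$ equals $\max_{z\in K}\langle n,z\rangle$, so it lies between two positive constants.

The function $v\mapsto\langle n_t,q_v\rangle$ is maximal at $v=t$, and $\langle n_t-n_v,q_t-q_v\rangle\ge0$. Therefore, almost everywhere,
$$\langle n,\dot n\rangle=0,\qquad\langle n,\dot q\rangle=0,\qquad\langle\dot n,\dot q\rangle\ge0,\qquad \dot\chi=\langle\dot n,q\rangle .$$
The equation of motion is $\dot n+c\dot q+\dot cq=(cq-n)/2$. Its scalar products with $n$ and $\dot n$ give
$$\dot c=\frac12\Big(c-\frac1\chi\Big),\qquad \frac{\dot\chi}{2\chi}=|\dot n|^2+c\langle\dot n,\dot q\rangle\ge0 .$$
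Thus $\chi$ is nondecreasing. In particular, if $\delta=c\chi>1$ initially, then $c$ increases exponentially and the orbit is unbounded.

An orbit that enters the unit ball tends to $0$, and an unbounded orbit needs no steering. In the remaining case, $\chi$ has a limit $\chi_\infty$, and boundedness of $c$ forces
$$c_t=\frac12\int_t^\infty e^{-(v-t)/2}\chi_v^{-1}dv\to\chi_\infty^{-1}.$$
The orbit therefore accumulates at a point $y_*$ with $\delta(y_*)=1$. By (2.1), the point $y_\eta=y_*+\eta\Pi(y_*)$ has $\Pi(y_\eta)=(1+\eta)\Pi(y_*)$ and $\delta(y_\eta)=1+\eta$. Its orbit is unbounded, and it can be reached from $y$ with energy $O(\eta)$. ∎

**Lemma 2.3.** *Let $\alpha>0$ and $0<\rho<1$.*

1. *If $\alpha+\rho^2<\gamma$, there are $T\in\mathbb N$ and $\eta>0$ with the following property. Whenever $|y|\le\rho$ and $g$ is within distance $\eta$ of $\{J\le\alpha\}$, the path $\Phi(y,g)$ stays in $\{|z|<4\}$ on $[0,T]$ and lies in $\{|z|\le\rho\}$ at some integer time in $[1,T]$.*
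2. *Let $\mathcal O=\{|z|>4\}$ and $\alpha>\gamma$, or let $\mathcal O=\{|z|>4\}\cup\{|z|<\rho\}$ and $\alpha$ be arbitrary. There are $T\in\mathbb N$, $\eta>0$ and finitely many inputs of energy less than $\alpha$ with the following property. For each $|y|\le4$, one of these inputs, $g^y$, satisfies $\Phi_T(y,g)\in\mathcal O$ whenever $\sup|g-g^y|\le\eta$.*

*Proof.* (1) The set $\{V\le\alpha+\rho^2\}$ is compact and contained in $\{|z|<3\}$. By Lemma 2.2, all orbits from it tend to $0$. By compactness, they all lie in $\{|z|<\rho/4\}$ at a common integer time $T_0$.

Take $T=NT_0$. If $J(g)\le\alpha$, then $\Phi(y,g)$ stays in this compact set. On one of the $N$ blocks of length $T_0$, the oscillation of $g$ is at most $\sqrt{\alpha T_0/N}$. For large $N$, the path ends that block in $\{|z|<\rho/2\}$. The Lipschitz property of $\Phi$ then provides $\eta$.

(2) By Lemma 2.2, each $y$ can be steered into $\mathcal O$ with energy less than $\alpha$. The same input works on a compact neighborhood of $y$. Choose a finite cover of $\{|y|\le4\}$, and extend the inputs by constants to a common integer time $T$. By (2.2), $\mathcal O$ is forward invariant, so the endpoints form a compact subset of $\mathcal O$. Again the Lipschitz property provides $\eta$. ∎

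### 2.2 Proof of Theorem 1.2

**Step 1: the lower bound.** Put $f(r)=r/2$ for $r\le1$, and
$$f(r)=\frac{1+(r-1)/\kappa}r-\frac r2\quad\text{for }r\ge1 .$$
For a path $\phi$ with $r=|\phi|$, (2.2) gives $|\dot\phi-F(\phi)|\ge\dot r+f(r)$. Hence $|\dot\phi-F(\phi)|^2\ge4\dot r\,f(r)_+$. Integrating,
$$\gamma\ge4\int_0^3f(r)_+\,dr>4\int_0^1\frac r2\,dr+4\int_1^{\sqrt2}\Big(\frac1r-\frac r2\Big)dr=\ln4 .$$
When $\kappa=1$, the first inequality reads $\gamma\ge2$.

**Step 2: the upper bound and the equality case.** Let $u(r)=(1-r/2)_+$ and $\varrho(y)=(r-1-\delta(y))/r\ge0$. For $0<\eta<1$, consider
$$\dot\phi=F(\phi)+(2u(r)+\eta)\,\phi/r .$$
By (2.2), $\dot r=|1-r/2|+\eta+\varrho(\phi)$. The solution through any $y_0$ with $|y_0|=3/2$ therefore joins the spheres of radii $1$ and $3$. Its energy is
$$\int_1^3\frac{(2u+\eta)^2}{|1-r/2|+\eta+\varrho}\,dr\le4\int_1^3(u+\eta)\,dr=1+8\eta .\tag{2.3}$$
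Since $V\le1$ on the unit sphere, $\gamma\le2$.

If $\varrho(y_0)>0$, then $\varrho\ge\varrho(y_0)/2$ on an interval of radii around $3/2$ that does not depend on $\eta$. This improves (2.3) by a fixed amount, so $\gamma<2$.

Consequently, $\gamma=2$ forces $\Pi(3\omega/2)=\omega/2$ for all unit vectors $\omega$. Then (2.1) gives $\|\omega\|\langle\omega,\omega'\rangle\le\|\omega'\|$ for all unit $\omega,\omega'$. Exchanging the two vectors yields $\big|\|\omega\|-\|\omega'\|\big|\le C|\omega-\omega'|^2$. So the norm is constant on the sphere when $d\ge2$. For $d=1$ this is automatic.

**Step 3: sharpness of $\ln4$.** Put $f_0(r)=1/r-r/2$. Let $r$ solve $\dot r=|f_0(r)|+\eta$ from $r_0=1$ until the time $T$ at which $r_T=3$. This time does not depend on $d$. Starting from a unit vector $\phi_0$, solve
$$\dot\phi=F(\phi)+\nu_t\phi,\qquad \nu_t=\frac{\dot r}r-\frac{\langle F(\phi),\phi\rangle}{|\phi|^2}.$$
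Then $|\phi_t|=r_t$, and the energy is
$$\int_0^T\Big(\dot r+f_0(r)+\frac{\delta(\phi)}r\Big)^2dt .$$
Without the term $\delta(\phi)/r$, this is at most $\ln4-1+8\eta$, as in (2.3). It thus suffices to choose $\phi_0$ so that $\sup_t\delta(\phi_t)\to0$ as $d\to\infty$.

For $\|y\|^2=\sum2^iy_i^2$, condition (2.1) gives $\Pi_i(y)=y_i\mu/(\mu+2^i)$ for some $\mu>0$. Hence
$$\delta(y)\le\max_iy_i^2\sum_i\min\{2^i/\mu,\ \mu/2^i\}\le4\max_iy_i^2.$$
For $\|y\|=\sum|y_i|$, it gives $\Pi_i(y)=\operatorname{sgn}(y_i)(|y_i|-\mu)_+$. If $|y_i|\le Ai^{-1/2}$ for all $i$, then
$$\delta(y)=\mu\sum_i(|y_i|-\mu)_+\le\mu A\sum_{i\le A^2/\mu^2}i^{-1/2}\le2A^2 .$$

In both cases $|F_i(y)|\le|y_i|/2$, and $\nu$ is bounded independently of $d$. Therefore $|\phi^i_t|\le C_\eta|\phi_0^i|$, with $C_\eta$ independent of $d$. Take $\phi^i_0=d^{-1/2}$ in the first case and $\phi_0^i=(i\sum_{j\le d}j^{-1})^{-1/2}$ in the second. Let $d\to\infty$, and then $\eta\to0$. ∎

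## 3 Analysis of the scheme as $\varepsilon\to0$

Assumptions 1.1 and 1.2 are in force, and we normalize $\xi=0$, $G(0)=0$. There are constants $c_0,C_0>0$ with
$$G(x)\ge c_0\min\{|x|^p,1\}\ \text{ on }\mathbb R^d,\qquad G(x)\le C_0|x|^p\ \text{ for }|x|\le1 .\tag{3.1}$$
Estimates are understood for small $\varepsilon$, and "w.h.p." means with probability tending to one. Put
$$m=\sqrt{2\ln S},\qquad \ell=\ln\sigma^{-2}=S^{1/a+o(1)},\qquad \ell_0=\lceil(\ln S)^2\rceil,\qquad\ell_1=\lfloor\ell\rfloor-\ell_0 .$$

We use the time $s=-\ln(1-t)$ and the process $Y_s=X_t/\sqrt{1-t}$. With $s_k=-\ln\tau_k$, the scheme becomes
$$dY_s=\Big(\frac{Y_s}2+e^{-(s-s_k)/2}b_k\Big)ds+dB_s,\qquad s\in[s_k,s_{k+1}),\tag{3.2}$$
where $B$ is a Brownian motion independent of the clouds. For $s_k\le\ell+1$ we have $h_k:=s_{k+1}-s_k\le5h$.

Let $\mathcal G_s$ be generated by all the clouds and by $B$ up to time $s$. The *escape time* is
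$$\zeta=\inf\{s:|Y_s|\ge4m\}.$$

### 3.1 The Monte Carlo drift

For a cloud $\mathcal Z$, let $D$ be the Hausdorff distance between $\{Z_j/m\}$ and the closed Euclidean unit ball. Write $D_s=D(\mathcal Z^k)$ for $s\in[s_k,s_{k+1})$, so that $|b_k|\le m(1+D_s)$.

Call a cloud *regular* if $\max_j|Z_j|\le S$ and its empirical measure differs from the Gaussian measure by at most $S^{-1/3}$ on every Euclidean ball. The Vapnik–Chervonenkis inequality [7, Chapters 12–13] bounds the probability of a discrepancy larger than $x$ on some ball by $8(S+1)^{d+2}e^{-Sx^2/32}$. Hence
$$\mathbb P(\mathcal Z\text{ is irregular})\le\exp(-S^{1/4}).\tag{3.3}$$

**Lemma 3.1.** *We have $\mathbb E[S^D]=S^{o(1)}$, and hence $D\to0$ in every $L^q$, $q<\infty$. Moreover, in probability,*
$$\max_{0\le i\le\ell}\int_i^{i+1}D_s\,ds\to0,\qquad \max_{s_k\le\ell}\ \sup_{s\in[s_k,s_{k+1}]}\frac{|B_s-B_{s_k}|}m\to0,\tag{3.4}$$
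*where $i$ runs over integers.*

*Proof.* Write $D=\max\{D^+,D^-\}$, where
$$D^+=\big(\max_j|Z_j|/m-1\big)_+,\qquad D^-=\sup_{|z|\le1}\min_j|z-Z_j/m|\le2+D^+.$$
Polar coordinates give
$$\mathbb E[S^{2D^+}]\le1+Se^{-m^2}\,\mathbb E e^{m|Z_1|}\le1+Cm^{d-1}.$$
Fix $\eta\in(0,1)$ and a finite $\eta/4$-net of $\{|z|\le1-\eta/2\}$. The ball of radius $\eta/4$ about a net point contains $Z_1/m$ with probability at least $c_\eta S^{-1+\eta/4}$. Thus $\mathbb P(D^->\eta)\le C_\eta\exp(-c_\eta S^{\eta/4})$. The Cauchy–Schwarz inequality now gives $\mathbb E[S^D]\le S^{\eta+o(1)}$.

For frozen clouds, the first limit in (3.4) is immediate. For fresh clouds, each integral is a convex combination of independent copies of $D$, with coefficients at most $5h$. By Markov's and Jensen's inequalities, it exceeds $\eta$ with probability at most
$$\big(S^{-\eta}\,\mathbb E[S^D]\big)^{1/(5h)}=o(1/\ell).$$
Finally, the reflection principle shows that the second maximum exceeds $\eta$ with probability at most $C(\ell/h)S^{-c\eta^2/h}\to0$. ∎

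Let $b(s,y)=\sum_jw_jZ_j$, with normalized weights $w_j\propto\exp(-G(e^{-s/2}(y+Z_j))/\varepsilon)$. Thus $b_k=b(s_k,Y_{s_k})$, computed with the cloud $\mathcal Z^k$. Put
$$\Lambda=e^{-ps/2}/\varepsilon=e^{p(\ell-s)/2},\qquad R_s=\min\{m/4,\ \Lambda^{1/2}\}.$$

**Lemma 3.2.**

1. *For each $\eta>0$ there is $C_\eta$ such that, for every cloud, $s\in[\ell_0-1,\ell_1]$ and $|u|\le4$,*
$$\big|b(s,mu)/m-(\Pi(u)-u)\big|\le\eta+C_\eta D .$$
2. *There is $C_1$ such that $|y+b(s,y)|\le C_1$ for every regular cloud, $s\in[0,\ell]$ and $|y|\le R_s$.*

*Proof.* (1) By compactness and Lemma 2.1, there is $\eta_1\in(0,1)$ such that, for $|u|\le 4$,
$$|z-u|\le1+\eta_1,\quad\|z\|^p\le\|\Pi(u)\|^p+3\eta_1\quad\Longrightarrow\quad|z-\Pi(u)|\le\eta/2.$$
Choose $\eta_2\in(0,\eta_1]$ so that $|z-\Pi(u)|\le\eta_2$ implies $\|z\|^p\le\|\Pi(u)\|^p+\eta_1$.

Suppose that $D\le\eta_2$, and put $z_j=u+Z_j/m$. Some $z_j$ is within $\eta_2$ of $\Pi(u)$. Uniformly in $j$,
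$$G(e^{-s/2}mz_j)/\varepsilon=\Lambda m^p\big(\|z_j\|^p+o(1)\big).$$
The points farther than $\eta/2$ from $\Pi(u)$ therefore have total weight at most $S\exp(-\eta_1\Lambda m^p)$. This tends to $0$ because $\Lambda\ge e^{p\ell_0/2}$.

If $D>\eta_2$, use the trivial bound $2+D\le(1+2/\eta_2)D$.

(2) Put $v_j=y+Z_j$, and fix $r\in(0,1]$ with $C_0r^p\le c_0/2$. We have $\mathbb P(|v_1|\le r)\ge ce^{-|y|^2}\ge cS^{-1/8}$. Regularity and (3.1) give
$$\frac1S\sum_je^{-G(e^{-s/2}v_j)/\varepsilon}\ge\frac c2\,e^{-|y|^2-c_0\Lambda/2}.$$
Choose $r'$ with $c_0(r')^p\ge2+c_0$. If $|v_j|>r'$, then (3.1) gives
$$|v_j|\,e^{-G(e^{-s/2}v_j)/\varepsilon}\le Ce^{-(1+c_0/2)\Lambda}+2Se^{-c_0/\varepsilon}.$$
Since $|y|^2\le\min\{\Lambda,\ln S\}$ and $1\le\Lambda\le1/\varepsilon$, we obtain
$$\Big|\sum_jw_jv_j\Big|\le r'+C+CS^2e^{-c_0/(2\varepsilon)}.$$
The right side is bounded. ∎

### 3.2 The initial and terminal layers

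Let $\mathcal C$ be the event that $|Y_{s_k}|\le m/8$ for some $s_k\in[\ell-3\ell_0,\ell_1]$. For $L\ge1$, let $k_L$ be the last index with $s_k\le\ell-L$.

**Lemma 3.3.** *We have $\max_{s_k\le\ell_0}|Y_{s_k}|/m\to0$ in probability, and*
$$\lim_{L\to\infty}\limsup_{\varepsilon\to0}\mathbb P\big(\mathcal C,\ |Y_{s_{k_L}}|>2L\big)=0 .$$

*Proof.* Integrating (3.2) gives
$$Y_{s_{k+1}}=e^{-h_k/2}Y_{s_k}+2\sinh(h_k/2)\,(Y_{s_k}+b_k)+N_k,$$
with independent $N_k\sim\mathcal N(0,(e^{h_k}-1)I_d)$.

Define $\Xi_0=0$ and $\Xi_{k+1}=e^{-h_k/2}\Xi_k+N_k$. For $s_k\le\ell+1$, the coordinates of $\Xi_k$ have variance at most $2$, and $e^{s_k/2}\Xi_k$ is a Gaussian martingale. So the maximum of $|\Xi_k|$ over a unit interval exceeds $x$ with probability at most $Ce^{-cx^2}$. Outside an event of probability $o(1)+Ce^{-cL^2}$, it follows that
$$|\Xi_k|\le\min\{\sqrt m,\ \ell-s_k\}\quad\text{for }s_k\in[0,\ell_0]\cup[\ell-3\ell_0,\ell-L].$$

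By (3.3), the sum of $2h_km(2+D_{s_k})$ over the irregular steps with $s_k\le\ell$ has mean $o(1)$. We may therefore also assume that this sum is at most $1$. If $|Y_{s_j}|\le R_{s_j}$ for $k_0\le j<k$, Lemma 3.2(2) then gives
$$|Y_{s_k}-\Xi_k|\le e^{-(s_k-s_{k_0})/2}\,|Y_{s_{k_0}}-\Xi_{k_0}|+3C_1+1 .\tag{3.5}$$

With $k_0=0$, induction gives $|Y_{s_k}|\le\sqrt m+C$ for $s_k\le\ell_0$. This is the first claim.

On $\mathcal C$, let $k_0$ be an index witnessing that event, and use induction again. While $s_k\le\ell-\ell_0/2$, (3.5) gives $|Y_{s_k}|\le m/8+2\sqrt m+C\le m/4=R_{s_k}$. For $\ell-\ell_0/2<s_k\le\ell-L$, it gives
$$|Y_{s_k}|\le3C_1+2+\min\{\sqrt m,\ \ell-s_k\}.$$
For large $L$ this is at most $R_{s_k}$, so the induction reaches $k_L$. There the bound is at most $2L$. ∎

**Lemma 3.4.** *Let $\psi$ be bounded and continuous, and let $\mathcal A=\mathcal A_\varepsilon\in\mathcal G_{\ell_1}$ be contained in $\mathcal C$. Then*
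$$\mathbb E\Big[\Big(\psi(X_1/\sigma)-\int\psi\,d\pi\Big)1_{\mathcal A}\Big]\to0 .$$

*Proof.* Fix $L$, put $y=Y_{s_{k_L}}$, and work on $\{|y|\le2L\}$. Let $u_0=\tau_{k_L}/\sigma^2\in[e^L,2e^L]$, and consider
$$\widetilde X_v=X_{t_{k_L}+\sigma^2v}/\sigma,\qquad 0\le v\le u_0.$$
This is an Euler scheme started at $\sqrt{u_0}\,y$, with mesh at most $h(u_0+1)$. When the remaining time is $u$, its drift is $u^{-1/2}\beta_\varepsilon(u,z)$, where
$$\beta_\varepsilon(u,z)=\frac{\sum_jZ_jf_\varepsilon(z+\sqrt uZ_j)}{\sum_jf_\varepsilon(z+\sqrt uZ_j)},\qquad f_\varepsilon=e^{-G(\sigma\,\cdot)/\varepsilon}.$$
By Assumption 1.1 and (3.1), $f_\varepsilon\to f:=e^{-\|\cdot\|^p}$ uniformly. Define $\beta_0$ by the same formula with $f$, and with expectations in place of sums.

For each $R$, we have
$$\mathbb E\sup_{u\le2e^L,\,|z|\le R}|\beta_\varepsilon-\beta_0|\to0 .\tag{3.6}$$
Indeed, the numerator and denominator, divided by $S$, converge in $L^1$ for the uniform norm, by the law of large numbers in the space of continuous functions. The normalized denominator is bounded below on regular clouds. Irregular clouds contribute $o(1)$ by (3.3).

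Let $\overline X$ have the same starting point and Brownian motion as $\widetilde X$, and drift $u^{-1/2}\beta_0$. It is the Doob transform of Brownian motion by $f$. Its path law has density at most $C_L$ with respect to Brownian motion. It therefore stays in $\{|z|\le R-1\}$ with probability close to one when $R$ is large.

Until one of the two processes leaves $\{|z|\le R\}$, the accumulated sampling error tends to $0$ in probability, by (3.6) and the integrability of $u^{-1/2}$. On $u\ge\eta$ the limiting drift is smooth, so Gronwall's lemma applies. On $u\le\eta$, each drift causes a displacement of at most $C_{R,L}\sqrt\eta+o(1)$ in probability. Letting $\eta\to0$ and then $R\to\infty$ gives $\widetilde X_{u_0}-\overline X_{u_0}\to0$ in probability.

Given $\mathcal G_{s_{k_L}}$, the density of $\overline X_{u_0}$ is proportional to
$$f(z)\exp\Big(\frac{\langle y,z\rangle}{\sqrt{u_0}}-\frac{|z|^2}{2u_0}\Big).$$
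As $L\to\infty$, the exponent tends to $0$ for each $z$. For large $L$ it is at most $\min\{2L^2,2Le^{-L/2}|z|\}\le1+\|z\|^p/2$. This law thus converges to $\pi$ in total variation, uniformly in $|y|\le2L$. Lemma 3.3 completes the proof. ∎

### 3.3 The escape time and the proof of Theorem 1.1

We use Schilder's theorem [6, Theorem 5.2.3]. Since $m^2=2\ln S$, it gives, for fixed $T,\alpha,\eta>0$ and a fixed input $g$ on $[0,T]$,
$$\mathbb P\big(\operatorname{dist}(B/m,\{J\le\alpha\})\ge\eta\big)\le S^{-\alpha+o(1)},\qquad \mathbb P\big(\sup|B/m-g|<\eta\big)\ge S^{-J(g)-o(1)} .\tag{3.7}$$

**Proposition 3.5.** *Each of the following holds w.h.p.*

1. *If $0<\alpha<\gamma$, then $\zeta>\min\{S^\alpha,\ell_1\}$.*
2. *If $\gamma<\alpha<1/a$, then $\zeta\le S^\alpha$.*
3. *If $\zeta>\ell_1$, then $\mathcal C$ occurs.*
4. *If $\zeta\le\ell_1$, then $me^{-\zeta/2}\le|X_1|\le7me^{-\zeta/2}$.*

*Proof.* Put $U=Y/m$. By (3.2) and (3.4), the largest oscillation of $U$ within one step before $\zeta\wedge\ell$ tends to $0$ in probability. Lemma 3.3 then shows that $\zeta>\ell_0$ w.h.p. and that $U_{\ell_0}\to0$ in probability.

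On $[\ell_0,\zeta\wedge\ell_1]$, write
$$dU_s=(F(U_s)+\mathsf e_s)\,ds+dB_s/m .$$
Lemmas 2.1 and 3.2 give, for every $\eta>0$,
$$|\mathsf e_s|\le\eta+C_\eta D_s+3h(1+D_s)+C|U_s-U_{s_k}|.$$
After $\zeta\wedge\ell_1$, continue $U$ by the same equation with $\mathsf e=0$. By (3.4), $\sup_i\int_i^{i+1}|\mathsf e_s|\,ds\to0$ in probability.

For fixed $T$ and $\eta$, the following therefore holds w.h.p., simultaneously for all integers $i\ge\ell_0$. On $[i,i+T]$, the process $U$ equals $\Phi(U_i,g)$ for an input $g$ within $\eta/2$ of $B^i:=(B_{i+\cdot}-B_i)/m$.

(1) Choose $\alpha'>\alpha$ and $\rho\le1/10$ with $\alpha'+\rho^2<\gamma$. Take $T,\eta$ from Lemma 2.3(1) at level $\alpha'$. By (3.7) and a union bound, w.h.p. every $B^i$ with $i\le S^\alpha$ is within $\eta/2$ of $\{J\le\alpha'\}$. Apply that lemma repeatedly from time $\ell_0$. Up to time $S^\alpha$, the process stays in $\{|z|<4\}$ and returns to $\{|z|\le\rho\}$ at integer times at most $T$ apart.

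(2) Choose $\alpha'\in(\gamma,\alpha)$, and apply Lemma 2.3(2) at level $\alpha'$ with $\mathcal O=\{|z|>4\}$. Divide $[\ell_0,S^\alpha]$ into blocks of length $T$. Given $\mathcal G_i$, with $|U_i|\le4$, the path $B^i$ is within $\eta/2$ of $g^{U_i}$ with probability at least $S^{-\alpha'}$. Hence
$$\mathbb P(\zeta>S^\alpha)\le o(1)+(1-S^{-\alpha'})^{S^\alpha/(2T)}\to0.$$

(3) Take $0<\alpha'<\alpha<\min\{1,1/a\}$ and $\rho=1/10$. Run the argument of (2) on $[\ell_1-S^\alpha,\ell_1]$, with the second choice of $\mathcal O$. On $\{\zeta>\ell_1\}$, it gives w.h.p. an integer $i$ in this interval with $|U_i|<\rho$.

Since $1+\rho^2<\gamma$, the argument of (1) applies on the same interval at level $1$. It gives an integer $i\in[\ell_1-T,\ell_1]$ with $|U_i|\le\rho$. The preceding grid time witnesses $\mathcal C$.

(4) At $t=1-e^{-\zeta}$ we have $|X_t|=4me^{-\zeta/2}$, and
$$|X_1-X_t|\le m\int_\zeta^\infty e^{-s/2}(1+D_s)\,ds+|W_1-W_t| .$$
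The right side is $(2+o(1))me^{-\zeta/2}$ in probability. To see this, use (3.4) for $s\le\ell$, the limit $\mathbb ED\to0$ for $s>\ell$, and the strong Markov property for $W$. ∎

*Proof of Theorem 1.1.* If $a>1/\gamma$, choose $\alpha\in(1/a,\gamma)$. Then $\ell_1<S^\alpha$, so parts (1) and (3) give $\mathbb P(\mathcal C)\to1$. Lemma 3.4 yields the limit law.

If $a<1/\gamma$, parts (1) and (2) give $\ln\zeta/\ln S\to\gamma$ in probability, and $\zeta\le\ell_1$ w.h.p. By part (4) and (3.1), $\ln(1/G(X_1))=p\zeta/2+O(\ln m)$ w.h.p. ∎

**Corollary 3.6.** *Under Assumption 1.1, a suitable grid and $O((\ln\frac1\varepsilon)^{1.73})$ evaluations of $G$ in total suffice for $(X_1-\xi)/\sigma\Rightarrow\pi$.*

*Proof.* Take $a=1/\ln4$. Let $\tau_k+\sigma^2$ decrease by the factor $1-1/\ln S$ at each step, truncating the last step at $t=1$. Then $M=O(\ell\ln S)$, so $SM=(\ln\frac1\varepsilon)^{1+1/\ln4+o(1)}$. ∎

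### 3.4 Examples

**Example 3.7 (Nondegenerate minimum).** Suppose that $G$ is $C^2$ near $\xi$, with positive definite Hessian. Then $p=2$ and $\|z\|^2=\frac12\langle z,\nabla^2G(\xi)z\rangle$. The threshold exponent $1/\gamma$ equals $1/2$ exactly when the Hessian is scalar. Poor conditioning raises it, but never to $1/\ln4$.

The two Euclidean benchmarks of [16] lie at opposite ends of this range.

**Example 3.8 (Ackley function).** For
$$G(x)=20\big(1-e^{-0.2|x|/\sqrt d}\big)+e-\exp\Big(\frac1d\sum_i\cos2\pi x_i\Big),$$
we have $G(x)=4|x|/\sqrt d+O(|x|^2)$. The threshold exponent is $1/2$ in every dimension, and Theorem 1.3 applies.

**Example 3.9 (Xin-She Yang 4 function).** For
$$G(x)=\Big(\sum_i\sin^2x_i-e^{-|x|^2}\Big)\exp\Big(-\sum_i\sin^2\sqrt{|x_i|}\Big),$$
we have $G(x)\ge-e^{-|x|^2}$ and $G(x)=-1+\sum_i|x_i|+O(|x|^2)$. The threshold exponent is $1/2$ for $d=1$, is strictly larger for $d\ge2$, and tends to $1/\ln4$ as $d\to\infty$.

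## 4 Conclusion

Weight collapse does not prevent the stochastic control method from reproducing the limit law of the exact optimal state. The obstruction is a rare fluctuation that carries the minimizer out of reach of the samples. Its cost fixes the required sample size at $(\ln\frac1\varepsilon)^{1/\gamma+o(1)}$, with $\frac12\le1/\gamma<1/\ln4$.

These results concern one trajectory and are asymptotic for fixed $G$ and $d$. The bounds on the exponent do not depend on the dimension, but the onset of the asymptotic regime may. The uniform grids in the experiments of [16] are also much coarser than Assumption 1.2 requires at $\varepsilon=10^{-300}$. Restarts, averaging over trajectories, and non-unique minimizers, as in the particle systems of [16], are not treated here.

## Appendix A Proof of Theorem 1.3

We keep the notation of Section 3 and write $\lambda=\lambda_S$. The hypotheses imply Assumption 1.2 with $a=1/2$.

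**Step 1: the averaged drift is a gradient.** Let $Z_*(y)$ be the sample that minimizes $|y+Z_j|$. Define
$$\bar b(y)=\mathbb EZ_*(y),\qquad Q(y)=\mathbb E\min_j|y+Z_j|^2,\qquad A(y)=\tfrac12|y|^2-Q(y).$$
The functions $Q$ and $A$ are smooth and radial, and we also regard them as functions of $r=|y|$. Differentiation under the expectation gives $\nabla Q=2(y+\bar b)$, so
$$y/2+\bar b=-\tfrac12\nabla A.$$
We have $|\bar b|\le(1+o(1))m$. Gaussian integration by parts gives $I_d+\nabla\bar b=\mathbb E[Z_*\otimes\sum_jZ_j]$. Hence $\bar b$ has Lipschitz constant at most $S^{1/2+o(1)}$.

Since $\big|\min_j|y+Z_j|-(r-m)_+\big|\le mD$, Lemma 3.1 gives
$$A(mx)/m^2\to A_0(x):=\tfrac12x^2-(x-1)_+^2\quad\text{uniformly on }[0,4].\tag{A.1}$$
The function $A_0$ increases to $A_0(2)=1$ and then decreases, with $A_0(3)=1/2$ and $A_0(4)=-1$.

Also, $\sup_{r\le m/4}Q(r)\to0$. Indeed, for $|y|\le m/4$, a ball of any fixed radius about $-y$ has Gaussian measure at least $cS^{-1/8}$, so it meets every regular cloud.

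**Step 2: the height of the barrier.** Let $\overline N$ be the standard normal tail, and define $\mu$ by $S\overline N(\mu)=1$. Then $\mu\sim m$ and $e^{\mu^2}\sim S^2/(2\pi m^2)$. We claim that, uniformly for $x=r/m\in[3/2,4]$,
$$A(r)=\mu^2-\tfrac12(r-2\mu)^2+(x-1)\big[2\gamma_{\mathrm E}+(d-1)\ln(1-1/x)\big]+o(1).\tag{A.2}$$

It suffices to treat sequences with $r/m\to x$. Take $y=-re_1$, write $Z=(Z^1,Z')$, and put $H=r-|y+Z|\le Z^1$. For $0\le t\le1.1m$, the event $\{H>t\}$ is
$$|Z'|<r-t,\qquad |Z^1-r|<\sqrt{(r-t)^2-|Z'|^2}.$$
For bounded $Z'$, the lower endpoint for $Z^1$ is $t+(1+o(1))|Z'|^2/(2(r-t))$. The upper endpoint is at least $r$, and $\overline N(r)=o(\overline N(t))$. Restricting to $|Z'|\le1$ shows that $\mathbb P(H>t)\ge c\overline N(t)$. Dominated convergence gives
$$S\,\mathbb P(H>\mu+z/m)\to e^{-z}\,\mathbb Ee^{-|Z'|^2/(2(x-1))}=e^{-z}(1-1/x)^{(d-1)/2}.$$

Let $H_*=r-\min_j|y+Z_j|$. Then $m(H_*-\mu)$ converges in law to a standard Gumbel variable shifted by $\frac{d-1}2\ln(1-1/x)$. Its first two moments converge as well, because $H_*\ge-|Z_1|$ and
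$$\mathbb P(H_*>\mu+t)\le e^{-\mu t}\quad(t\ge0),\qquad \mathbb P(H_*\le\mu-t)\le\exp(-ce^{\mu t/2})\quad(0\le t\le\mu).$$
Expanding $Q=\mathbb E(r-H_*)^2$ proves (A.2).

**Step 3: a Poisson equation.** For continuous $\varphi:[0,\infty)\to[0,1]$, define the radial function
$$\psi_\varphi(r)=2\int_0^r\int_0^u(v/u)^{d-1}e^{A(u)-A(v)}\varphi(v)\,dv\,du .$$
It belongs to $C^2(\mathbb R^d)$ and solves $\frac12\Delta\psi_\varphi+(y/2+\bar b)\cdot\nabla\psi_\varphi=\varphi(|y|)$.

Let $r\le4m$. By (A.1), the part of the integral where $u\le3m/2$ or $v\ge m/16$ is $O(S^{2-c})$ for some $c>0$. The remaining part factorizes. For $\varphi=1$ and $r\in[3m,4m]$, Steps 1 and 2 show that it is asymptotic to
$$2\cdot2^{d/2-1}\Gamma(d/2)\cdot(2m)^{1-d}\sqrt{2\pi}\;2^{1-d}e^{\mu^2+2\gamma_{\mathrm E}}\sim1/\lambda .$$
Consequently,
$$\sup_{[3m,4m]}|\lambda\psi_1-1|\to0,\qquad\lambda\psi_1(m)\to0,\qquad\lambda\psi_\varphi(4m)\to0\ \text{ if }\varphi=0\text{ on }[0,m/16].\tag{A.3}$$

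Since $A'(r)\le-r+2|\bar b|$, the function $A$ decreases on $[3m,\infty)$. Together with (A.1), this shows that $A(u)-A(v)\le(1+o(1))m^2$ for all $v\le u$, and that $A(u)\le A(v)$ if also $u\ge4m$. The formula for $\psi'_\varphi$ and the differential equation then give
$$|\nabla\psi_\varphi(y)|+|\nabla^2\psi_\varphi(y)|\le S^{2+o(1)}(1+|y|)^2,\qquad 0\le\psi_\varphi'(r)\le2r\ \text{ for }r\ge4m .\tag{A.4}$$

**Step 4: comparison with the scheme.** Uniformly for $s\in[\ell_0,\ell_1]$ and $|y|\le4m$,
$$\mathbb E|b(s,y)-Z_*(y)|\le S^{-5/2+o(1)} .\tag{A.5}$$
To prove this, note that the density of $|y+Z|$ on $[0,2S]$ is $O(S^{d-1})$. Outside an event of probability $O(S^{-5})$, all $|Z_j|$ are therefore at most $S$, and the numbers $|y+Z_j|$ are $S^{-d-6}$-separated. Their $p$-th powers are then separated by a fixed negative power of $S$. Moreover,
$$G(e^{-s/2}(y+Z_j))/\varepsilon=\Lambda\big(c|y+Z_j|^p+O(e^{-\beta s/2}S^{p+\beta})\big).$$
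Both $e^{-s}$ and $1/\Lambda$ decay faster than every power of $S$, so $|b-Z_*|\le S^{-3}$ outside the exceptional event. The Cauchy–Schwarz inequality handles that event and gives (A.5).

Let $\widetilde Y$ agree with $Y$ until the first grid time at or after $\ell_1$. Continue it forever by (3.2), with steps of length $S^{-6}$, fresh clouds, and $b_k=Z_*(\widetilde Y_{s_k})$. Let $\tilde\zeta$ be the first time at which $|\widetilde Y|=4m$, rounded up to the grid.

Let $s_*$ be the first grid time at or after $\ell_0$. We condition on $\{\zeta>s_*,\ |Y_{s_*}|\le m\}$. This event holds w.h.p. and is independent of the later clouds and Brownian increments.

Consider a step with $s_*\le s_k<\tilde\zeta$, and condition on the past, with $\widetilde Y_{s_k}=y$. By Itô's formula, the drift of $\psi_\varphi(\widetilde Y_s)$ during the step is
$$\varphi(|\widetilde Y_s|)+\big\langle\nabla\psi_\varphi(\widetilde Y_s),\ e^{-(s-s_k)/2}b_k-\bar b(\widetilde Y_s)\big\rangle .$$
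During the step, $\widetilde Y_s-y=O(S^{-3})$ in every $L^q$, $q<\infty$. Replace $\widetilde Y_s$ by $y$ and the exponential by $1$ in the scalar product. By (A.4) and the Lipschitz bound on $\bar b$, this changes its mean by at most $S^{-1/2+o(1)}$. By (A.5), the resulting mean is also at most $S^{-1/2+o(1)}$ in absolute value.

Summing over steps gives, for each fixed $C$ and uniformly in $s\in[s_*,C/\lambda]$,
$$\lambda\,\mathbb E\psi_\varphi(\widetilde Y_{s\wedge\tilde\zeta})=\lambda\,\mathbb E\int_{s_*}^{s\wedge\tilde\zeta}\varphi(|\widetilde Y_v|)\,dv+o(1).\tag{A.6}$$

**Step 5: the exponential law.** The largest oscillation of $\widetilde Y$ within one of these steps has fourth moment $O(\sum_kh_k^2)=O(S^{-6}/\lambda)=o(1)$. By (A.3) and (A.4), the overshoot due to rounding is therefore negligible in (A.6). Put
$$q(s)=\mathbb P(\tilde\zeta>s),\qquad q_1(s)=\mathbb P(\tilde\zeta>s,\ |\widetilde Y_s|>m).$$
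First take $\varphi=0$ on $[0,m/16]$ and $\varphi=1$ on $[m,\infty)$. Then (A.3) and (A.6) give $\lambda\int_{s_*}^{C/\lambda}q_1(s)\,ds\to0$. Taking $\varphi=1$ instead gives
$$1-q(s)=\lambda\int_0^sq(v)\,dv+O(q_1(s))+o(1).$$

By Helly's theorem, the monotone functions $x\mapsto q(x/\lambda)$ have subsequential limits. Every such limit satisfies $1-q_\infty(x)=\int_0^xq_\infty$ almost everywhere, and so equals $e^{-x}$ for $x>0$. Thus $\lambda\tilde\zeta\Rightarrow\mathcal E$. Since $\lambda\ell_1\to\vartheta$,
$$\mathbb P(\zeta>\ell_1)\to e^{-\vartheta},\qquad\lambda(\zeta\wedge\ell_1)\Rightarrow\min\{\mathcal E,\vartheta\}.$$

On $\{\zeta>\ell_1\}$, Proposition 3.5(3) and Lemma 3.4 show that $X_1/\sigma$ has conditional limit law $\pi$. There $2\ln(1/|X_1|)=\ell+O(1)$ in probability. On $\{\zeta\le\ell_1\}$, Proposition 3.5(4) gives w.h.p. $|X_1|/\sigma\ge m$ and $2\ln(1/|X_1|)=\zeta+O(\ln m)$. Both assertions of the theorem follow. ∎
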